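# On the Price of Universality in Minimizing the Exponential Moments of a Bounded Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential decisions on an unknown finite-alphabet memoryless source. The loss is bounded and convex, and the criterion is an exponential moment, of fixed order $\alpha>0$, of the cumulative loss. The redundancy is the excess of the logarithm of this moment over its minimum for a known source. For lossless compression, Merhav extended Rissanen's theorem to this criterion and obtained a redundancy of order $\ln n$. We show that this order does not persist for general losses. For every $\gamma\in(0,1/2]$, there is a loss whose optimum redundancy has order $n^\gamma$ for most sources in a set of positive Lebesgue measure. More generally, for every bounded convex loss, we determine the optimum redundancy at almost every source, up to powers of $\ln n$, by a single-letter formula. One strategy, independent of the source, the horizon and $\alpha$, attains it within these factors. Finally, we find the exact coefficient of $\sqrt n$ in the minimax redundancy, and the exact trade-off among continuous redundancy profiles at that scale.

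## 1. Introduction

In many problems of data compression, prediction and sequential decision, a strategy must be chosen without knowledge of the source. The basic result on the cost of this ignorance is due to Rissanen [17]. In a regular family with $k$ parameters, the expected length of any lossless code exceeds the entropy by at least about $\frac k2\ln n$. This holds for most sources, not just for the worst one.

Merhav [13] studied strategies that minimize the exponential moment $\mathbf E\,e^{\alpha L}$ of a loss $L$, a criterion which goes back, for code lengths, to Campbell [4]. He showed that a strategy is optimum for a source $P$ if it minimizes the expected loss under a suitably tilted source $Q$. By applying Rissanen's bound at $Q$, he obtained a price of universality of $\alpha\frac k2\ln n$ for compressing memoryless sources [13, Section 4].

How far does this result extend to other losses? For the first moment, logarithmic redundancy is attainable at almost every source, for every bounded loss (see the end of Section 4). One might expect the same for exponential moments. The argument of [13], however, needs the map $P\mapsto Q$ to carry most sources to most sources. It does so for the logarithmic loss. In general, it can send a set of positive measure into the null set on which the minimum expected loss is not smooth.

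We answer the question for every bounded convex loss on a finite alphabet, up to logarithmic factors. We define a single-letter quantity $M_n(P)$, between $1/2$ and $\sqrt n$, which measures how flat the known-source exponent is near $P$.

- Every strategy has redundancy at least of order $M_n(P)$ for most sources. Precisely, within a compact set of strictly positive sources, and for any $r\ge1$, those with redundancy at most $r$ and $M_n(P)>Kr$ have measure $O(K^{-1/2})$ (Theorem 1).
- Every order $n^\gamma$, $0<\gamma\le1/2$, occurs for some loss on a set of binary sources of positive measure (Example 1 and Theorem 2).
- One strategy has redundancy $O(M_n(P)\ln^2n)$ at every strictly positive source and every $\alpha>0$ (Theorem 3).
- The minimax redundancy divided by $\sqrt n$ converges to $\alpha$ times an explicit Gaussian width (Theorem 4).

The earlier results on exponential-moment redundancy known to us concern the logarithmic loss. Besides [13], see the related minimax Rényi redundancy in [19]. The lower bounds in [14] concern parameter estimation.

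For general losses, the closest work is on regret for individual sequences. Logarithmic regret under smoothness conditions appears in [15]. Abernethy, Agarwal, Bartlett and Rakhlin [2] related the worst-case regret to the smoothness of the minimum expected loss. They obtained a Gaussian-width lower bound at points of non-differentiability, and the converse part of Theorem 4 adapts their argument. Intermediate powers of $n$ appear in [12] as upper bounds, in the mean and with high probability, under a Bernstein condition. These works do not give lower bounds for most sources at a fixed $\alpha$.

The quantity $M_n$ is a two-point modulus in the spirit of Donoho and Liu [7]. A two-point argument shows only that one source of a pair is costly. The main step here is to pass from pairs to most sources with no smoothness assumption. We do this with the cap-covering method of Ewald, Larman and Rogers [8] and Bárány and Larman [3].

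## 2. Basic Definitions and Identities

Let $X_1,X_2,\ldots$ be i.i.d. according to $P$, over an alphabet $\mathcal X$ of $k+1\ge2$ letters. We identify an action with its loss vector $a\in\mathbb R^{\mathcal X}$. Throughout, *the set $\mathcal A$ of actions is nonempty, compact and convex*. A strategy $s$ selects $a_t\in\mathcal A$ as a function of $X_1,\ldots,X_{t-1}$, and its loss is $L_n=\sum_{t=1}^na_t(X_t)$. We write $N_n$ for the vector of letter counts of $X_1,\ldots,X_n$.

This setting is what we mean by a bounded convex loss. It covers every continuous loss $l(x,z)$ that is convex in $z$ on a compact convex set. Take for $\mathcal A$ the convex hull of the vectors $l(\cdot,z)$, and note that each member of $\mathcal A$ can be replaced by a true action with no larger loss. Private randomization does not help, by Jensen's inequality.

Fix $\alpha>0$. The known-source exponent and the *redundancy* are
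$$E(P)=\min_{a\in\mathcal A}\ln\sum_xP(x)e^{\alpha a(x)},\qquad R_n(s,P)=\ln\mathbf E_Pe^{\alpha L_n}-nE(P).$$
Each step multiplies the exponential moment by at least $e^{E(P)}$. Hence $R_n$ is nonnegative and nondecreasing in $n$. It vanishes for a constant strategy tailored to $P$, so a lower bound must allow exceptional sources.

Let $U(Q)=\min_{a\in\mathcal A}\langle Q,a\rangle$, and let $F(Q)$ be the set of minimizers. Define the distribution $P_{Q,a}(x)\propto Q(x)e^{-\alpha a(x)}$. We say that $(Q,a)$ is *matched* to $P$ if $a\in F(Q)$ and $P=P_{Q,a}$. These are the two conditions of [13, Theorem 1]. They imply that $a$ attains $E(P)$, because $\mathbf E_Qe^{\alpha(a'-a)(X)}\ge1$ for every $a'\in\mathcal A$.

Every $P$ has a matched pair. Take $a$ attaining $E(P)$ and $Q\propto Pe^{\alpha a}$; the first-order optimality condition on $\mathcal A$ says that $a\in F(Q)$. For a matched pair, a change of measure gives
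$$R_n(s,P)=\ln\mathbf E_Q\exp\{\alpha(L_n-\langle a,N_n\rangle)\}.\tag{1}$$

Let $V\subset\mathbb R^{\mathcal X}$ be the $k$-dimensional space of vectors with zero sum, and let $\pi$ be the orthogonal projection onto $V$. We identify a strictly positive source $P$ with $u=\pi(\ln P)$. Norms are Euclidean, $\mathrm{vol}$ is Lebesgue measure on $V$, and $\Omega_\rho=\{u\in V:\|u\|\le\rho\}$. Put
$$\psi(u)=\min_{a\in\mathcal A}\ln\sum_xe^{u(x)+\alpha a(x)},$$
$$\Delta(u,Q')=\psi(u)-\langle u,Q'\rangle+\sum_xQ'(x)\ln Q'(x)-\alpha U(Q').$$
Thus $\Delta(u,Q')$ is the slack in the first-moment bound $E(P)\ge\alpha U(Q')-D(Q'\|P)$. If $(Q,a)$ is matched to $u$, then $u-\psi(u)=\ln Q-\alpha a$, and so
$$\Delta(u,Q')=D(Q'\|Q)+\alpha[\langle Q',a\rangle-U(Q')].\tag{2}$$
This is nonnegative and vanishes only at $Q'=Q$. It follows that $\psi$ is convex, with derivative $\langle Q,h\rangle$ at $u$ in the direction $h$. Also, $\Delta(\cdot,Q')$ is convex, and the difference of two such functions is affine.

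The midpoint gap of $\psi$ is
$$J(u,v)=\frac{\psi(u)+\psi(v)}2-\psi\Big(\frac{u+v}2\Big)=\min_{Q'}\frac{\Delta(u,Q')+\Delta(v,Q')}2.\tag{3}$$
For $\alpha=0$, this is the Bhattacharyya distance between the two sources. Our central quantity is
$$M_n(u)=\sup_{v\in V:\ 0<\|v-u\|\le1}\ \frac{\|v-u\|^2}{J(u,v)+\|v-u\|/\sqrt n}.\tag{4}$$
Using the action matched to the midpoint at both $u$ and $v$, Hoeffding's lemma gives $J(u,v)\le\|u-v\|^2$. Therefore $1/2\le M_n\le\sqrt n$. Moreover, $M_n$ is nondecreasing in $n$, and $M_n/\sqrt n$ is nonincreasing.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$, $\alpha$, $\rho$ and $\max_{a\in\mathcal A}\|a\|$. They may change from line to line. For $u\in\Omega_\rho$, all entries of the matched $Q$ are at least such a constant, which we denote by $q_0$.

## 3. A Lower Bound for Most Sources

**Theorem 1.** *Let $\alpha,\rho>0$. For every $n\ge1$, every strategy $s$ (possibly depending on $n$ and $\alpha$), and all $r\ge1$ and $K\ge1$,*
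$$\mathrm{vol}\{u\in\Omega_\rho:\ R_n(s,u)\le r,\ \ M_n(u)>Kr\}\le\frac C{\sqrt K}.$$

The proof uses two lemmas. The first says that two sources with a small midpoint gap cannot both have small redundancy, unless they are close.

**Lemma 1.** *For every strategy $s$, all $u,v\in\Omega_\rho$ and all $t\ge1$,*
$$\tfrac12[R_t(s,u)+R_t(s,v)]\ge c\sqrt t\,\|u-v\|-tJ(u,v)-\ln2.$$

*Proof.* Let $w=(u+v)/2$ and $h=(u-v)/2$, and let $(Q,a)$ be matched to $w$. Put
$$Y=\alpha(L_t-\langle a,N_t\rangle),\qquad \xi=\langle h,N_t\rangle,\qquad A_\pm=\mathbf E_Qe^{Y\pm\xi}.$$
Since $e^{w-\psi(w)}=Qe^{-\alpha a}$, we have
$$R_t(s,w\pm h)=\ln A_\pm-t[\psi(w\pm h)-\psi(w)].$$
Choose $b\in\mathbb R$ with $e^{-b}A_+=e^bA_-$. Then
$$\begin{aligned}
\tfrac12[R_t(s,u)+R_t(s,v)]+tJ(u,v)&=\ln\tfrac12\big(e^{-b}A_++e^bA_-\big)\\
&\ge\ln\mathbf E_Qe^{Y+|\xi-b|}-\ln2\\
&\ge\mathbf E_Q|\xi-b|-\ln2.
\end{aligned}$$
The last line uses Jensen's inequality and $\mathbf E_QY\ge0$, which holds because $a\in F(Q)$.

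Let $X_1',\ldots,X_t'$ be an independent copy of the sample. The variables $\zeta_i=h(X_i)-h(X_i')$ are symmetric and i.i.d. The triangle inequality and Khintchine's inequality give
$$2\,\mathbf E_Q|\xi-b|\ge\mathbf E\Big|\sum_i\zeta_i\Big|\ge\frac1{\sqrt2}\,\mathbf E\Big(\sum_i\zeta_i^2\Big)^{1/2}\ge\sqrt{\frac t2}\;\mathbf E|\zeta_1|.$$
Finally, $\mathbf E|\zeta_1|\ge q_0^2(\max h-\min h)\ge c\|h\|$, since $h$ has zero sum. $\Box$

For $\delta>0$, let
$$S(Q,\delta)=\{v\in\Omega_{\rho+1}:\ \Delta(v,Q)\le\delta\}.$$
We call $S=S(Q,\delta)$ a *cap of height $\delta$* if it contains a point at which $\Delta(\cdot,Q)\le\delta/2$. A cap is compact and convex, with nonempty interior. Its *core* $S^-$ is obtained by shrinking it about its centroid by the factor $1/3$. Its *enlargement* is $S^+=S(Q,\lambda\delta)$, where $\lambda=6k+3$.

**Lemma 2.** *Let $S=S(Q,\delta)$ be a cap.*

1. *$\mathrm{vol}(S^+)\le(6\lambda)^k\,\mathrm{vol}(S^-)$.*
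2. *If $S'=S(Q',\delta')$ is a cap with $\delta'\le2\delta$ whose core meets $S$, then $S'\subset S^+$.*
3. *A measurable subset of $S^+$ of diameter at most $\eta\,\mathrm{diam}(S)$ has volume at most $k\eta\,\mathrm{vol}(S^+)$.*

*Proof.* For part 1, take $y_0\in S$ with $\Delta(y_0,Q)\le\delta/2$. By convexity, $y_0+(S^+-y_0)/(2\lambda)\subset S$.

For part 2, place the centroid of $S'$ at the origin. The classical Minkowski–Radon inequality for the centroid states that $-S'\subset kS'$. Let $w\in S$ lie in the core of $S'$, let $y\in S'$, and put $\beta=1/(2k)$. Then
$$(1+\beta)w-\beta y\in\Big(\frac{1+\beta}3+\frac12\Big)S'\subset S'.$$
The function $f=\Delta(\cdot,Q)-\Delta(\cdot,Q')+\delta'$ is affine. On $S'$ it satisfies $f\ge\Delta(\cdot,Q)\ge0$, and $f(w)\le\delta+\delta'\le3\delta$. Evaluating $f$ at the displayed point gives $\beta f(y)\le(1+\beta)f(w)$. Hence $\Delta(y,Q)\le3(2k+1)\delta=\lambda\delta$.

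For part 3, let $D\ge\mathrm{diam}(S)$ be the diameter of $S^+$. Let $A$ be the largest $(k-1)$-dimensional volume of a section perpendicular to a diameter, with $A=1$ if $k=1$. The cones from that section to the two ends of the diameter show that $\mathrm{vol}(S^+)\ge AD/k$. The subset lies in a perpendicular slab of width $\eta D$, so its volume is at most $A\eta D$. $\Box$

*Proof of Theorem 1.* We may assume $K\ge4$. Denote the set in the theorem by $\mathcal B$. It is measurable, since $R_n$ is continuous and $M_n$ is lower semicontinuous in $u$.

We first attach to each $u\in\mathcal B$ a cap in which $\mathcal B$ is sparse. By (4), there is a $v$ at distance $d\in(0,1]$ from $u$ such that
$$J(u,v)\le\frac{d^2}{Kr},\qquad\frac r{\sqrt n}\le\frac dK.$$
Put $\delta=4d^2/(Kr)\le1$, and let $Q$ attain the minimum in (3). Then $\Delta(u,Q)+\Delta(v,Q)\le\delta/2$. Thus $S_u=S(Q,\delta)$ is a cap containing $u$ and $v$, and its diameter is at least $d$.

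Let $y,y'\in\mathcal B\cap S_u^+$. By (3), $J(y,y')\le\lambda\delta$. Apply Lemma 1 with $t=\min\{n,\lceil r/\delta\rceil\}$. Both redundancies at time $t$ are at most $r$, and $t\delta\le2r$. Therefore
$$\|y-y'\|\le\frac{Cr}{\sqrt t}\le C\max\Big\{\frac r{\sqrt n},\sqrt{r\delta}\Big\}\le\frac{Cd}{\sqrt K}.$$
Parts 3 and 1 of Lemma 2 now give
$$\mathrm{vol}(\mathcal B\cap S_u^+)\le\frac C{\sqrt K}\,\mathrm{vol}(S_u^-).\tag{5}$$

Next, sort the caps into classes with heights in $(2^{-i-1},2^{-i}]$, $i=0,1,\ldots$. From each class in turn, select a maximal family whose cores are disjoint from one another and from all cores selected earlier. The selected caps $S_1,S_2,\ldots$ are at most countably many, because cores have nonempty interior.

By maximality, the core of any $S_u$ meets the core of some $S_j$ whose height is at least half that of $S_u$. Part 2 of Lemma 2 gives $u\in S_u\subset S_j^+$. Thus the sets $S_j^+$ cover $\mathcal B$, and by (5),
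$$\mathrm{vol}(\mathcal B)\le\frac C{\sqrt K}\sum_j\mathrm{vol}(S_j^-)\le\frac C{\sqrt K}\,\mathrm{vol}(\Omega_{\rho+1}).\qquad\Box$$

**Corollary 1.** *Let $\alpha>0$, and let $s$ be a strategy that does not depend on the horizon. For almost every $u\in V$ and all sufficiently large $n$,*
$$1+R_n(s,u)\ge\frac{M_n(u)}{3(\log_2n)^5}.$$

*Proof.* Fix an integer $\rho$. Apply Theorem 1 with $n=2^j$, $K=j^5$ and $r=2^i$, for $0\le i\le j$. The union of these exceptional sets has volume at most $C(j+1)j^{-5/2}$, which is summable in $j$. By the Borel–Cantelli lemma, almost every $u\in\Omega_\rho$ avoids them for all large $j$.

For such $u$ and $j$, take the least $i\ge0$ with $R_{2^j}\le2^i$. If $i\le j$, then $M_{2^j}\le j^52^i\le2j^5(1+R_{2^j})$. If $i>j$, the last bound follows from $M_n\le\sqrt n$. For $2^j\le n<2^{j+1}$, use $R_n\ge R_{2^j}$ and $M_n\le\sqrt2\,M_{2^j}$. $\Box$

If the strategy depends on the horizon, the same proof gives the bound along $n=2^j$.

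## 4. A Few Examples

In this section $\mathcal X=\{0,1\}$. We describe a source by its log-odds $\theta=\ln[P(1)/P(0)]$, so that $\|u-u'\|=|\theta-\theta'|/\sqrt2$. Let $q(\theta)=Q(1)$ for the matched $Q$. The derivative of $\psi$ with respect to $\theta$ is $q(\theta)-1/2$. Hence $q$ is nondecreasing, and
$$J(\theta,\theta+h)=\frac12\int_0^{h/2}\big[q(\theta+h/2+y)-q(\theta+y)\big]\,dy.\tag{6}$$

### 4.1 Example 1: The Absolute Error

Let $l(x,z)=|x-z|$, $z\in[0,1]$. A pair $(q,z)$, with $z$ optimum for $q$, is matched to
$$\theta=\ln\frac q{1-q}+\alpha(2z-1).$$
Every $z$ is optimum for $q=1/2$. The whole interval $|\theta|\le\alpha$ is therefore mapped to this one point. By (6), $J$ vanishes on the interval, and $M_n\ge c\sqrt n$ there. Theorem 1 shows that, whenever $\varepsilon\sqrt n\ge1$, every strategy has $R_n>\varepsilon\sqrt n$ on the interval, outside a set of measure $C\sqrt\varepsilon$.

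This bound cannot come from the first moment at the matched source, since all strategies have the same expected loss at $q=1/2$.

If $|\theta|>\alpha$, then $q$ has a positive derivative near $\theta$, and (6) shows that $M_n$ is bounded. Theorem 3 below then gives redundancy $O(\ln^2n)$. The order of the redundancy thus has a phase transition along the boundary $\alpha=|\theta|$.

### 4.2 Example 2: Every Intermediate Power

Strict convexity of the loss does not restore the logarithmic order.

**Theorem 2.** *For every $\gamma\in(0,1/2)$, there is a loss $l(x,z)$ on $\{0,1\}\times[0,1]$, strictly convex and Lipschitz in $z$, with the following properties.*

1. *One strategy satisfies $R_n(s,P)\le C_\gamma\,\alpha n^\gamma$ for all $n$, $\alpha$ and $P$.*
2. *For every $\alpha>0$, there is a compact set $\Theta_\alpha$ of log-odds, of Lebesgue measure $\alpha$, such that for every strategy and all $\varepsilon,n$ with $\varepsilon n^\gamma\ge1$, the set $\{\theta\in\Theta_\alpha:R_n\le\varepsilon n^\gamma\}$ has measure at most $C_{\gamma,\alpha}\sqrt\varepsilon$.*

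*Proof.* Constants here may also depend on $\gamma$. Let $d=1-2\gamma$. Construct a Cantor set $\mathcal C\subset[1/4,3/4]$ by repeatedly keeping the two end subintervals of relative length $2^{-1/d}$. It has Lebesgue measure zero. Let $G:\mathbb R\to[0,1]$ be the distribution function of its natural probability measure. The standard estimates are
$$|G(y)-G(y')|\le C|y-y'|^d,\qquad G(q+\eta)-G(q-\eta)\ge c\eta^d\quad(q\in\mathcal C,\ 0<\eta\le1).\tag{7}$$
Let $g$ be the quantile function of $G$, which is strictly increasing because $G$ is continuous. Define
$$l(x,z)=\int_0^z[g(y)-x]\,dy.$$
This is a reparametrized proper scoring rule in the form of [18]. It is strictly convex and 1-Lipschitz in $z$. For every real $q$, the function $\int_0^z[g(y)-q]\,dy$ is minimized at $z=G(q)$.

For part 2, the matching relation reads
$$\theta=\ln\frac q{1-q}+\alpha G(q).$$
This is an increasing homeomorphism from $(0,1)$ onto $\mathbb R$. Let $\Theta_\alpha$ be the image of $\mathcal C$. Its length is the mass that the Stieltjes measure of the right-hand side gives to $\mathcal C$, namely $\alpha$.

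Let $q(\theta)\in\mathcal C$ and $\eta=1/(8\sqrt n)$. By (7), moving $q$ by $\eta$ in one of the two directions moves $\theta$ by at least $c\eta^d$. So there is an $h$ with $c\eta^d\le|h|\le1$ and $|q(\theta+h)-q(\theta)|\le\eta$. Then (6) gives $J(\theta,\theta+h)\le|h|\eta/4$, and
$$M_n\ge c|h|\sqrt n\ge cn^\gamma.$$
Theorem 1, with $r=\varepsilon n^\gamma$ and $K=c/(2\varepsilon)$, proves part 2. If this $K$ is less than $1$, the claim is trivial.

For part 1, we average Hannan's perturbed leader [9]. Let $\hat q_t$ be the frequency of ones in $x_1,\ldots,x_t$, let $W$ be uniform on $[-1,1]$, and put
$$z_t(W)=G(\hat q_t+W/\sqrt t).$$
The strategy plays $a_{t+1}=\mathbf E_W\,l(\cdot,z_t(W))$, with $a_1$ arbitrary.

The point $z_t(W)$ minimizes $\sum_{i\le t}f_i(z)$, where $f_i(z)=l(x_i,z)-W(\sqrt i-\sqrt{i-1})z$. Induction on $n$ gives $\sum_{t\le n}f_t(z_t(W))\le\sum_{t\le n}f_t(z)$ for every $z$. Averaging over $W$ and using $\mathbf EW=0$,
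$$\sum_{t=1}^n[a_{t+1}(x_t)-l(x_t,z)]\le\sum_{t=1}^n\frac{\mathbf E|z_t(W)-z_t(0)|}{\sqrt t}\le C\sum_{t=1}^nt^{-(1+d)/2}.$$

Now $a_{t+1}(x)$ is the average of $l(x,G(y))$ over the interval $|y-\hat q_t|\le t^{-1/2}$. The endpoints of consecutive intervals differ by $O(1/t)$, so their uniform distributions differ by $O(t^{-1/2})$ in total variation. By (7), the integrand oscillates by $O(t^{-d/2})$ on their union. Hence $|a_t(x)-a_{t+1}(x)|\le Ct^{-(1+d)/2}$.

It follows that $L_n-\langle a,N_n\rangle\le C_\gamma n^\gamma$ for every sequence and every $a\in\mathcal A$. Equation (1) completes the proof. $\Box$

For the first moment, such behavior is confined to a null set of sources. Indeed, $F$ is the superdifferential of the concave function $U$. By Alexandrov's theorem, almost every $P$ has $F(P)=\{a\}$ and $\|a'-a\|\le C_P\|Q-P\|$ for all $Q$ and $a'\in F(Q)$. Then
$$\langle P,a'-a\rangle\le\langle P-Q,a'-a\rangle\le C_P\|Q-P\|^2.$$
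Playing an optimum action for the empirical distribution therefore has expected excess loss $O(1/t)$ at time $t$, and $O(\ln n)$ in total.

## 5. A Universal Strategy That Nearly Attains the Bound

We return to a general finite alphabet and a general compact convex $\mathcal A$.

**Theorem 3.** *There is a strategy $s^*$, depending only on $\mathcal A$, such that for all $\alpha,\rho>0$, $u\in\Omega_\rho$ and $n\ge2$,*
$$R_n(s^*,u)\le C\,M_n(u)\ln^2n.$$

Together with Corollary 1, this determines the optimum redundancy at almost every source, up to powers of $\ln n$. In particular, fix $\alpha$ and any horizon-independent strategy $s$. Then, for almost every $u$,
$$R_n(s^*,u)=O\big([1+R_n(s,u)]\ln^7n\big).$$
We do not determine the best logarithmic factors. When $M_n$ is bounded, our theorems do not identify a Rissanen-type coefficient of $\ln n$.

The strategy uses a known result from online learning. It follows from the coin-betting algorithm of Orabona and Pál [16] and the reduction to constrained sets of Cutkosky and Orabona [6].

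**Fact.** *For every $b\in\mathcal A$, there is a strategy, said to be anchored at $b$, such that for every $m\ge1$, every sequence and every $a\in\mathcal A$,*
$$L_m-\langle a,N_m\rangle\le C_0\Big(1+\|a-b\|\sqrt{m\ln(m+1)}\Big),\tag{8}$$
*where $C_0$ depends only on the diameter of $\mathcal A$.*

To define $s^*$, divide time into blocks of lengths $m_j=2^j$, $j=0,1,\ldots$. Let $\hat Q_j$ be the empirical distribution of block $j$. Take $b_0$ arbitrary, and select $b_{j+1}\in F(\hat Q_j)$ by a fixed rule. In block $j$, start afresh with the strategy anchored at $b_j$.

An atypical block may supply a poor anchor. But such a block is either improbable, or one in which the strategy gains on the known-source action, and the restart preserves that gain. These two effects are the two terms of (2). The next lemma shows that together they control the anchor.

**Lemma 3.** *Let $(Q,a)$ be matched to $u\in\Omega_\rho$. For every $Q'$, every $b\in F(Q')$ and every $m\ge1$,*
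$$\|b-a\|\le C\Big(\sqrt{M_m(u)\,\Delta(u,Q')}+\frac{M_m(u)}{\sqrt m}\Big).$$

*Proof.* Write $M=M_m(u)$ and $\Delta=\Delta(u,Q')$. If $\Delta\ge q_0^2/8$, the claim holds because $\mathcal A$ is bounded and $M\ge1/2$. Otherwise, (2) and Pinsker's inequality give $\|Q'-Q\|_1\le\sqrt{2\Delta}\le q_0/2$. Hence $\|\ln Q'-\ln Q\|\le C\sqrt\Delta$.

The pair $(Q',b)$ is matched to $v=\pi(\ln Q'-\alpha b)$, so $\Delta(v,Q')=0$. Also $\|v-u\|\le C$. Let $v'$ be the point of the segment $[u,v]$ at distance $d=\min\{1,\|v-u\|\}$ from $u$. By convexity, $\Delta(v',Q')\le\Delta$, and so $J(u,v')\le\Delta$ by (3). Definition (4) gives $d^2\le M(\Delta+d/\sqrt m)$. Thus
$$\|v-u\|\le Cd\le C\big(\sqrt{M\Delta}+M/\sqrt m\big).$$
Since $\alpha\pi(b-a)=\pi(\ln Q'-\ln Q)-(v-u)$, the same bound holds for $\|\pi(b-a)\|$.

Finally, $\langle Q,b-a\rangle\ge0\ge\langle Q',b-a\rangle$. So $b-a$ has a nonnegative coordinate and a nonpositive one. This implies $\max_x|b(x)-a(x)|\le2\|\pi(b-a)\|$. $\Box$

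*Proof of Theorem 3.* By the monotonicity of $R_n$ and of $M_n/\sqrt n$, we may assume that $n$ ends a block. Put $\Lambda=\ln(n+1)$, and let $(Q,a)$ be matched to $u$. There are $O(\Lambda)$ blocks.

Apply (8) in block $j$ with the comparison action $b_{j+1}$, and use $\|b_{j+1}-b_j\|\le\|b_{j+1}-a\|+\|b_j-a\|$. Collecting the terms that contain the same anchor gives
$$\alpha(L_n-\langle a,N_n\rangle)\le C\Lambda+\sum_jT_j,$$
where
$$T_j=C\sqrt{m_j\Lambda}\,\|b_{j+1}-a\|-\alpha m_j\big[\langle\hat Q_j,a\rangle-U(\hat Q_j)\big].$$
Each $T_j$ depends only on $\hat Q_j$. Consequently,
$$\begin{aligned}
R_n(s^*,u)&\le C\Lambda+\sum_j\ln\mathbf E_Qe^{T_j}\\
&\le C\Lambda+\sum_j\Big[k\Lambda+\sup_{Q',\,b\in F(Q')}\big\{C\sqrt{m_j\Lambda}\,\|b-a\|-m_j\Delta(u,Q')\big\}\Big]\\
&\le C\Lambda+\sum_j\Big[k\Lambda+C\sqrt\Lambda\,M_{m_j}+\sup_{y\ge0}\big\{C\sqrt{\Lambda M_{m_j}\,y}-y\big\}\Big]\\
&\le C\Lambda\sum_jM_{m_j}\ \le\ C\Lambda^2M_n.
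\end{aligned}$$
The first line uses (1) and the independence of the blocks. The second uses (2) and the method of types: there are at most $(m_j+1)^k$ types, and type $Q'$ has probability at most $e^{-m_jD(Q'\|Q)}$. The third uses Lemma 3 with $y=m_j\Delta$, and the last uses $1/2\le M_{m_j}\le M_n$. $\Box$

## 6. Exact Bounds at the Scale $\sqrt n$

At the largest possible order, the constants can be found exactly. In this section, $P$ and $Q$ range over the closed simplex. For a nonnegative vector $q$, let $Z_q$ have independent components $Z_q(x)\sim\mathcal N(0,q(x))$. For a continuous function $f$ on the simplex, define
$$\kappa(f)=\max_Q\ \mathbf E\max_{a\in F(Q)}\big[\alpha\langle a,Z_Q\rangle-f(P_{Q,a})\big].\tag{9}$$

**Theorem 4.** *For every $\alpha>0$ and every continuous $f$,*
$$\lim_{n\to\infty}\ \inf_s\ \max_P\Big[\frac{R_n(s,P)}{\sqrt n}-f(P)\Big]=\kappa(f),$$
*where the strategy may depend on $n$, $\alpha$ and $f$.*

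Thus the bound $R_n\le f(P)\sqrt n+o(\sqrt n)$ is uniformly attainable if and only if $\kappa(f)\le0$. The choice $f=0$ gives the minimax redundancy. The direct part uses a heat-equation potential, a device familiar from prediction with expert advice [10]. Trade-offs among experts on individual sequences were studied in [11].

*Proof.* For the converse, fix $Q$ and $a^1,\ldots,a^p\in F(Q)$, and put $P_i=P_{Q,a^i}$. Then
$$\begin{aligned}
\ln p+\max_i\big[R_n(s,P_i)-\sqrt nf(P_i)\big]&\ge\ln\mathbf E_Q\max_i\exp\{\alpha(L_n-\langle a^i,N_n\rangle)-\sqrt nf(P_i)\}\\
&\ge\mathbf E_Q\max_i\big[\alpha\langle a^i,nQ-N_n\rangle-\sqrt nf(P_i)\big].
\end{aligned}$$
The first line follows from (1). The second follows from Jensen's inequality and $\mathbf E_QL_n\ge nU(Q)=n\langle a^i,Q\rangle$.

The vector $(nQ-N_n)/\sqrt n$ has bounded second moments and converges in law to $Z_Q-Q\sum_xZ_Q(x)$. The subtracted term contributes the same zero-mean variable for every $i$, so it can be dropped. Divide by $\sqrt n$ and let $n\to\infty$. Letting the $a^i$ exhaust a dense subset of $F(Q)$, and maximizing over $Q$, gives the lower bound $\kappa(f)$.

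For the direct part, fix $\varepsilon\in(0,1)$ and put $m=\lceil n^{3/4}\rceil$. The $O$ and $o$ terms below may depend on $\varepsilon$ and $f$, but are uniform over sources and sequences. Use an anchored strategy for the first $m$ steps, and let $\hat Q$ be their empirical distribution. By (8), $L_m\le mU(\hat Q)+o(\sqrt n)$. Set $q(x)=\hat Q(x)+\varepsilon$ and
$$\sigma(y)=\max_{a\in\mathcal A}\big[-\alpha\langle a,y\rangle-\sqrt nf(P_{\hat Q,a})\big],\qquad\Phi_\tau(y)=\mathbf E\,\sigma(y+\sqrt\tau Z_q).$$

The function $\Phi_\tau$ is convex in $y$, nondecreasing in $\tau$, and at least $\sigma$. Its gradient lies in $-\alpha\mathcal A$, and it solves
$$\partial_\tau\Phi_\tau=\tfrac12\sum_xq(x)\,\partial_x^2\Phi_\tau,$$
where $\partial_x$ denotes differentiation in $y(x)$. The Lipschitz constant of $\sigma$ does not depend on $n$. Differentiating the Gaussian kernel therefore shows that the $j$th derivatives of $\Phi_\tau$ in $y$ are $O(\tau^{-(j-1)/2})$.

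At time $t>m$, put $\tau=n-t+1$ and play $a_t=-\nabla\Phi_\tau(N_{t-1})/\alpha$. Taylor expansion gives
$$\alpha a_t(X_t)+\Phi_\tau(N_t)-\Phi_{\tau+1}(N_{t-1})=\xi_t+O(1/\tau),$$
where
$$\xi_t=\tfrac12\sum_x\big(1\{X_t=x\}-q(x)\big)\,\partial_x^2\Phi_\tau(N_{t-1})=O(\tau^{-1/2}).$$
Summing over $t$, we obtain for every $a\in\mathcal A$
$$\alpha(L_n-\langle a,N_n\rangle)-\sqrt nf(P_{\hat Q,a})\le\alpha mU(\hat Q)+\Phi_n(m\hat Q)+\sum_{t>m}\xi_t+o(\sqrt n).\tag{10}$$

To bound the first two terms on the right, define
$$g_\beta(Q)=\mathbf E\max_{a\in\mathcal A}\big[\alpha\langle a,Z_Q\rangle-f(P_{Q,a})-\beta(\langle Q,a\rangle-U(Q))\big].$$
In law, $Z_q$ is $Z_{\hat Q}$ plus $\sqrt\varepsilon$ times an independent standard Gaussian vector. Those two terms therefore total at most $\sqrt n\,[g_\beta(\hat Q)+C\sqrt\varepsilon]$, where $\beta=\alpha m/\sqrt n\to\infty$ and $C$ is independent of $\varepsilon$. The functions $g_\beta$ are continuous, and they decrease pointwise to the expectation in (9). By compactness of the simplex, the maximum in (9) is attained and $\max_Qg_\beta(Q)\to\kappa(f)$.

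Now let $(Q,a)$ be matched to $P$, and insert (10) into (1). Consider the event $\max_x|\hat Q(x)-Q(x)|\le\varepsilon$. On it, uniform continuity gives $f(P_{\hat Q,a})\le f(P)+\omega(\varepsilon)$, where $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Also $Q\le q$, so each $\xi_t$ has nonpositive conditional mean. By Hoeffding's lemma, the conditional expectation of $\exp\sum_t\xi_t$, given the first $m$ letters, is at most $e^{O(\ln n)}$.

The complementary event has probability at most $2(k+1)e^{-2m\varepsilon^2}$. On it, the exponent in (1) is at most $O(\sqrt n)$, by (10). Its contribution is negligible because $m/\sqrt n\to\infty$. Hence, uniformly in $P$,
$$\frac{R_n(s,P)}{\sqrt n}-f(P)\le\kappa(f)+C\sqrt\varepsilon+\omega(\varepsilon)+o(1).$$
Letting $\varepsilon\to0$ completes the proof. $\Box$

For the absolute error of Example 1, only the uniform $Q$ contributes to $\kappa(0)$. The minimax redundancy is thus asymptotic to $\alpha\sqrt{n/(2\pi)}$, which is $\alpha$ times Cover's minimax regret for individual sequences [5].

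The two problems do not have the same constant in general. Consider three experts, with $\mathcal X=\{0,1\}^3$ and $\mathcal A$ the convex hull of the three coordinate functions. The expected maximum of three centered jointly Gaussian variables is $\sum_{i<j}\sigma_{ij}/(2\sqrt{2\pi})$, where $\sigma_{ij}$ is the standard deviation of the difference of variables $i$ and $j$. Here $\sigma_{ij}^2=Q\{x_i\ne x_j\}$, and these three numbers sum to at most $2$. Therefore
$$\kappa(0)=\alpha\sqrt{\frac3{4\pi}},$$
attained when $Q$ is uniform on the three unit vectors. For every fixed $\alpha>0$, this is strictly less than $\alpha$ times the individual-sequence constant $\sqrt{8/(9\pi)}$ of [1].
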